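# Gaussian Process Transfer Learning Meets Holonomy: What a Summary Becomes on a Round Trip

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what happens to a Gaussian process summary that is transferred through a sequence of agent-centric support sets and back to the first one. We use the squared exponential covariance function in any dimension. When a support set moves rigidly, the loss splits into a contraction and a rotation. We compute the contraction sharply and show that it *vanishes* as transfers become more frequent. The rotation does not vanish, and for almost every support set of at least three locations in two or more dimensions, it can be any rotation. Our main result identifies the support sets that are immune to it. Apart from at most finitely many length-scales, and with no exception for rational inputs, they are exactly the rectangular grids. Finally, when the locations may move separately, we prove that the linear maps produced by arbitrarily small round trips are exactly the strict contractions of positive determinant. In particular, transfer alone can reverse an agent's predictions while leaving its confidence almost unchanged.

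## 1 Introduction

Mobile sensing agents that map a large environmental phenomenon cannot keep all their observations. In *Gaussian process* (GP) decentralized data fusion (Chen et al. 2015), each agent therefore stores a constant-sized summary based on a support set of input locations. Ouyang and Low (2017) have made this support set *agent-centric*: their transfer learning mechanism rewrites a summary in terms of a new support set without revisiting the data. Support sets also change during execution in online and streaming sparse GPs (Csató and Opper 2002; Bui, Nguyen, and Turner 2017).

Ouyang and Low bound the loss of a single transfer and, since losses accumulate, recommend transferring as rarely as possible. Their bound does not describe how successive losses interact. A *round trip* isolates this interaction: if the agent returns to its first support set, then the correct summary is the one it left with. This raises three questions:

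- (a) Along a given path, do more transfers lose more?
- (b) Which support sets bring a summary home intact, whatever the path?
- (c) What can a summary turn into otherwise?

The closest work that we know of is in quantum mechanics. Frequent projections onto a moving subspace converge to the parallel transport of Kato (1950), whose effect around a loop is called its *holonomy* (Wilczek and Zee 1984; Anandan and Pines 1989; Burgarth et al. 2013). We borrow this principle. Albert et al. (2016) obtain universal holonomies for spans of coherent states, which are complex versions of our Gaussian features. They work in an adiabatic limit and use phase-space loops and collisions of individual states, neither of which is available to a rigid support set. In operator theory, Chattopadhyay, Das, and Sarkar (2015) show that doubly commuting quotient modules are tensor products. The condition arising in (b) is weaker, because it asks two cross-commutators to be equal rather than zero.

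This paper answers the three questions for the squared exponential covariance function (Section 3):

- (a) For a rigidly moving support set, the irreversible loss is governed by the sum of *squared* step lengths, so subdividing the steps drives it to zero. What remains is a rotation (Theorem 1).
- (b) This rotation is trivial on every round trip if and only if the support set is a rectangular grid, up to at most finitely many length-scales (Theorem 2). This is our *main contribution*.
- (c) A generic rigid support set can undergo every rotation (Theorem 3). Every support set, grids included, can undergo every strict contraction of positive determinant once its locations move separately. This holds exactly, with finitely many transfers (Theorem 4).

Section 4 works out two examples in closed form.

## 2 Background and Notations

**Gaussian Processes.** Let $\{Y_x\}_{x\in\mathbb R^d}$ be a GP with prior mean $\mu_x$ and covariance $\sigma_s^2\exp(-0.5\|\Lambda^{-1}(x-x')\|^2)$, where $\Lambda$ is the diagonal matrix of length-scales. We choose units such that $\sigma_s=1$ and $\Lambda=I$. Covariance matrices between sets of locations are written $\Sigma_{\mathcal{AB}}$. Measurements $y_{\mathcal D}$ are taken at locations $\mathcal D$. As in the analysis of Ouyang and Low, their noise variance $\sigma_n^2>0$ enters $\Sigma_{\mathcal{DD}}$ only.

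A *support set* $\mathcal S=(s_1,\dots,s_m)\in\mathbb R^{dm}$ is a tuple of $m\ge2$ distinct locations. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The rotation group is $SO(m)$, and $\mathfrak{so}(m)$ is the space of skew-symmetric matrices. We write $e_i$ for the standard unit vectors and $J_{ij}\triangleq e_ie_j^\top-e_je_i^\top$.

**Summaries and Their Transfer.** We state the definitions of Ouyang and Low in whitened coordinates.

**Definition 1 (Prior Summary).** The prior summary of $(\mathcal D,y_{\mathcal D})$ based on $\mathcal S$ is
$$\omega\triangleq\Sigma_{\mathcal{SS}}^{-1/2}\Sigma_{\mathcal{SD}}\Sigma_{\mathcal{DD}}^{-1}(y_{\mathcal D}-\mu_{\mathcal D}),\qquad \Phi\triangleq\Sigma_{\mathcal{SS}}^{-1/2}\Sigma_{\mathcal{SD}}\Sigma_{\mathcal{DD}}^{-1}\Sigma_{\mathcal{DS}}\Sigma_{\mathcal{SS}}^{-1/2}.$$

It satisfies $0\preceq\Phi\prec I$. Agents fuse information by adding the equivalent *local summaries* $((I-\Phi)^{-1}\omega,(I-\Phi)^{-1}\Phi)$. An agent holding only $(\omega,\Phi)$ predicts $Y_x$ with mean and variance
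$$\overline\mu_x=\mu_x+\phi_x^\top\omega,\qquad\overline\sigma_x^2=1-\phi_x^\top\Phi\phi_x,\tag{1}$$
where $\phi_x\triangleq\Sigma_{\mathcal{SS}}^{-1/2}\Sigma_{\mathcal Sx}$ has norm at most $1$.

**Definition 2 (Transfer).** A transfer from $\mathcal S$ to $\mathcal S'$ replaces $(\omega,\Phi)$ by $(T\omega,T\Phi T^\top)$, where
$$T=T_{\mathcal S'\mathcal S}\triangleq\Sigma_{\mathcal S'\mathcal S'}^{-1/2}\Sigma_{\mathcal S'\mathcal S}\Sigma_{\mathcal{SS}}^{-1/2}.$$

**Definition 3 (Route).** A route is a sequence $\gamma=(\mathcal S_0,\dots,\mathcal S_n)$ of support sets of size $m$, with $n\ge1$. Its matrix is
$$T_\gamma\triangleq T_{\mathcal S_n\mathcal S_{n-1}}\cdots T_{\mathcal S_1\mathcal S_0}.$$
It is *closed* if $\mathcal S_n=\mathcal S_0$. It is *proper* if consecutive support sets share no location, which is the setting of Ouyang and Low.

The loss on a closed route is thus described by $T_\gamma-I$.

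*Remark.* With fixed hyperparameters, the variational update of Bui, Nguyen, and Turner (2017) acts through the same matrix $T$ on the whitened natural parameters of the old data's approximate likelihood. Our four theorems concern only these matrices, so they apply to that update too.

## 3 Round Trips with Agent-Centric Support Sets

**Information Loss from Frequent Transfer.** Suppose that the agent carries its support set with it. A route from $\mathcal S$ is *rigid* if $\mathcal S_k=\mathcal S+z_k$ for positions $z_0=0,z_1,\dots,z_n\in\mathbb R^d$. Its steps are $v_k\triangleq z_k-z_{k-1}$. For $v\in\mathbb R^d$, define
$$B_v\triangleq\Big(v\cdot(s_j-s_i)\,e^{-\|s_i-s_j\|^2/2}\Big)_{i,j},\qquad A_v\triangleq\Sigma_{\mathcal{SS}}^{-1/2}B_v\Sigma_{\mathcal{SS}}^{-1/2}.\tag{2}$$
These matrices are skew-symmetric and linear in $v$. We abbreviate the subscript $e_a$ to $a$. Let
$$U_\gamma\triangleq e^{A_{v_n}}\cdots e^{A_{v_1}}\in SO(m),\qquad q_\gamma\triangleq\frac m2\sum_{k=1}^n\|v_k\|^2.$$

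**Theorem 1.** *Every rigid route $\gamma$ from any support set satisfies*
$$\det T_\gamma=e^{-q_\gamma}\qquad\text{and}\qquad1-e^{-q_\gamma}\le\|T_\gamma-U_\gamma\|_*\le q_\gamma.$$

Appendix A gives the proof. The two bounds agree to first order in $q_\gamma$. Neither depends on the data or on the conditioning of $\Sigma_{\mathcal{SS}}$.

A route of length $L$ with steps of length at most $h$ has $q_\gamma\le mLh/2$. Subdividing its steps therefore sends $q_\gamma$ to zero, but leaves $U_\gamma$ unchanged. So frequent transfer destroys almost no information, and its only lasting effect is the rotation $U_\gamma$.

**Support Sets That Preserve Summaries.** It remains to find out when this rotation is harmless on a round trip.

**Definition 4 (Flat Support Set).** A support set is flat if $U_\gamma=I$ for every closed rigid route $\gamma$ from it.

Call $\mathcal S$ a *rectangular grid* if, in some orthonormal coordinates, its locations form a Cartesian product of $d$ finite subsets of $\mathbb R$. Unequal spacings and one-point factors are allowed. Note that multiplying all length-scales by $\ell$ replaces $\mathcal S$ by $\mathcal S/\ell$.

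**Theorem 2.** *In every dimension $d$:*

- *(a) Every rectangular grid is flat.*
- *(b) If $\mathcal S$ is not a rectangular grid, then $\mathcal S/\ell$ is flat for at most finitely many $\ell>0$.*
- *(c) If the coordinates of $\mathcal S$ are algebraic numbers, then $\mathcal S$ is flat if and only if it is a rectangular grid.*

Appendix B gives the proof. Part (c) covers all locations and length-scales that are floating-point numbers. The idea is to let $\ell\to\infty$, where Gaussian interpolation becomes the least polynomial interpolation of de Boor and Ron (1990). Flatness then forces certain orthogonal projections to be fully symmetric tensors. We show that such tensors decompose along orthonormal directions, and these directions turn out to be the axes of the grid.

Combining Theorems 1 and 2(a) with (1) gives the following guarantee.

**Corollary 1.** *Every closed rigid route from a rectangular grid satisfies $1-e^{-q_\gamma}\le\|T_\gamma-I\|_*\le q_\gamma$. At every $x$, it changes $\overline\mu_x$ by at most $q_\gamma\|\omega\|$ and $\overline\sigma_x^2$ by at most $2q_\gamma$.*

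An agent with a grid can thus travel arbitrarily far from its data, return by a different path, and recover its summary to any accuracy by transferring often enough.

*Remark.* A support set that is not flat fails by a constant amount. Indeed, some closed route has an eigenvalue $e^{i\theta}\ne1$ of $U_\gamma$, and some power of this eigenvalue has real part at most $-1/2$. Repeating the route that many times gives $\|U_\gamma-I\|\ge\sqrt3$, however finely it is subdivided.

**Reachable Summaries.** For a typical support set, the rotation is unrestricted.

**Theorem 3.** *Let $d\ge2$ and $m\ge3$. All $\mathcal S$ in an open set of full measure in $\mathbb R^{dm}$ have the following property. For every $U\in SO(m)$ and $\delta>0$, some closed rigid route from $\mathcal S$ has $\max_k\|z_k\|<\delta$ and $U_\gamma=U$.*

Appendix C gives the proof. In the plane, the agent's two degrees of freedom therefore control all $m(m-1)/2$ rotational degrees of freedom of its summary.

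Now let the locations move separately, as they do when they are re-optimized online. In this case we can describe the effect of finitely many transfers exactly.

**Theorem 4.** *Let $d\ge1$ and $m\ge2$. Let $\mathcal S$ be any support set, and let $\mathcal B\subset\mathbb R^{dm}$ be any sufficiently small open ball centered at $\mathcal S$. Then*
$$\{T_\gamma:\gamma\text{ is a proper closed route from }\mathcal S\text{ within }\mathcal B\}=\{T\in\mathbb R^{m\times m}:\|T\|<1,\ \det T>0\}.$$

Appendix D gives the proof. Keeping all support sets close to one another makes each single transfer nearly the identity. Theorem 4 shows that it places no restriction on their product beyond the two obvious ones.

**Corollary 2.** *Let $m$ be even and $0<c<1$. Some proper closed route within $\mathcal B$ multiplies $\overline\mu_x-\mu_x$ by $-c$ and $1-\overline\sigma_x^2$ by $c^2$, for all $x$ and all data.*

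This is the case $T=-cI$. To see its effect, take $x\in\mathcal S$, where (1) is initially the exact posterior, and put $g\triangleq\phi_x^\top\Phi\phi_x$. Under the GP prior, $g$ is both the variance of the initial $\overline\mu_x$ and its covariance with $Y_x$. After the round trip, the agent reports a variance of $1-c^2g$, while its mean squared error is $1+2cg+c^2g$. With informative data and $c$ near $1$, the former is near $0$ and the latter is near four times the prior variance.

## 4 Examples and Discussion

### 4.1 Triangular Support Set

Let $\mathcal S\subset\mathbb R^2$ be an equilateral triangle of side $1$ centered at the origin, and let $\rho\triangleq e^{-1/2}$. The vectors $u_0\triangleq(1,1,1)^\top/\sqrt3$ and $u_a\triangleq\sqrt2\,(e_a\cdot s_i)_{i}$ for $a=1,2$ are orthonormal. They are eigenvectors of $\Sigma_{\mathcal{SS}}$ with eigenvalues $1+2\rho$, $1-\rho$, and $1-\rho$. So (2) gives
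$$A_a=\theta\,(u_0u_a^\top-u_au_0^\top),\qquad\theta\triangleq\rho\sqrt{\frac{3}{2(1+2\rho)(1-\rho)}}\approx0.796.$$
The summary turns like a ball rolling on the plane.

Drive the agent around a rectangle with sides $\pi/\theta\approx3.95$ along $e_1$ and $b\triangleq\pi/(2\theta)\approx1.97$ along $e_2$. The first side negates $u_0$ and $u_1$, and hence conjugates $A_2$ into $-A_2$. It follows that $U_\gamma=e^{-2bA_2}$, which negates $u_0$.

A single observation at the origin has $\omega\propto u_0$ and $\Phi\propto u_0u_0^\top$. So $U_\gamma$ sends its summary to $(-\omega,\Phi)$: one lap reverses every prediction and preserves every variance. With steps of length at most $10^{-3}$, Theorem 1 places $T_\gamma$ within $0.018$ of this rotation. If the triangle is replaced by a square, then the same lap has $T_\gamma$ within $0.024$ of the identity.

### 4.2 Rectangular Grid Away from Its Data

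Corollary 1 guarantees recovery on return, but not accuracy on the way. Suppose that an agent with a grid takes finitely many observations, each at its current position, and adds their local summaries as it goes. Each observation enters through the same feature vector $\phi_0$. In the limit of frequent transfer, moving from $z'$ to $z$ turns this vector into $e^{A_{z-z'}}\phi_0$, whatever the path.

The predictive mean at the agent's position is therefore that of a GP with covariance function $\phi_0^\top e^{A_{z-z'}}\phi_0$. Since the $A_a$ commute, this is a finite sum of cosines, as in a sparse spectrum GP (Lázaro-Gredilla et al. 2010). It does not decay. For the unit square, its period along each axis is $2\pi\sqrt{1-\rho^2}/\rho\approx8.24$, so old observations reappear at that distance.

## 5 Conclusion

This paper has characterized the effect of repeated transfer on a GP summary. Under rigid motion, frequent transfer removes the irreversible loss and leaves a rotation. Rectangular grids avoid this rotation on every round trip, whereas generic support sets can suffer any rotation. Under free motion, every strict contraction of positive determinant occurs.

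Three matters remain open. We do not know whether the exceptional length-scales allowed by Theorem 2(b) ever occur. Theorems 3 and 4 do not bound the length of the required route. Finally, all our results are specific to the squared exponential covariance function.

## Appendix A. Proof of Theorem 1

**Feature space.** Let $\mathcal F$ be the real Fock space, that is, the Hilbert space of power series in $x\in\mathbb R^d$ in which the monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. All functions used below are finite sums of polynomials times exponentials. They satisfy
$$\langle f,e^{s\cdot x}\rangle=f(s),\qquad\langle x_af,g\rangle=\langle f,\partial_ag\rangle.$$
The features $\kappa_s\triangleq e^{s\cdot x-\|s\|^2/2}$ are linearly independent, and $\langle\kappa_s,\kappa_t\rangle=e^{-\|s-t\|^2/2}$.

Write $K\triangleq\Sigma_{\mathcal{SS}}$ and $W_{\mathcal S}\triangleq[\kappa_{s_1}\cdots\kappa_{s_m}]K^{-1/2}$. This is an isometry from $\mathbb R^m$ onto $V_{\mathcal S}\triangleq\operatorname{span}\{\kappa_{s_i}\}$, and
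$$T_{\mathcal S'\mathcal S}=W_{\mathcal S'}^*W_{\mathcal S}.$$
Hence $\|T_{\mathcal S'\mathcal S}\|\le1$. The inequality is strict for disjoint support sets, since then $V_{\mathcal S}\cap V_{\mathcal S'}=\{0\}$. The orthogonal projection $P_{\mathcal S}\triangleq W_{\mathcal S}W_{\mathcal S}^*$ sends $f$ to the unique element of $V_{\mathcal S}$ that agrees with $f$ on $\mathcal S$.

**Determinant and lower bound.** Let $D_v\triangleq\operatorname{diag}(v\cdot s_i)$ and $X_v\triangleq K^{1/2}D_vK^{-1/2}$. Since $B_v=KD_v-D_vK$, we have $A_v=X_v-X_v^\top$. Expanding the square in the covariance function gives $\Sigma_{\mathcal S+v,\mathcal S}=e^{-\|v\|^2/2}e^{-D_v}Ke^{D_v}$. By stationarity, a step $v$ from any position has the matrix
$$T(v)=e^{-\|v\|^2/2}\,e^{-X_v^\top}e^{X_v}.\tag{3}$$
So $\det T(v)=e^{-m\|v\|^2/2}$ and $\det T_\gamma=e^{-q_\gamma}$. If $\tau_i\in[0,1]$ are the singular values of $T_\gamma$, then
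$$\|T_\gamma-U_\gamma\|_*\ge\|U_\gamma\|_*-\|T_\gamma\|_*=\sum_i(1-\tau_i)\ge1-\prod_i\tau_i=1-e^{-q_\gamma}.$$

**Upper bound.** Fix $v$ and put $W_t\triangleq W_{\mathcal S+tv}$, so that $W_t^*W_{t'}=T((t-t')v)$. Differentiating with the help of (3) gives
$$\dot W_t^*W_t=A_v,\qquad\dot W_t^*\dot W_t=\|v\|^2I+[X_v^\top,X_v]-A_v^2.$$
The isometries $Z_t\triangleq W_te^{tA_v}$ therefore satisfy $\dot Z_t^*Z_t=0$ and
$$\|\dot Z_t\|_F^2=\operatorname{tr}(\dot W_t^*\dot W_t+A_v^2)=m\|v\|^2.$$
Now
$$e^{-A_v}T(v)-I=Z_1^*Z_0-Z_0^*Z_0=\int_0^1\dot Z_t^*(Z_0-Z_t)\,dt.$$
The integrand has trace norm at most $\|\dot Z_t\|_F\|Z_0-Z_t\|_F\le tm\|v\|^2$. Thus $\|T(v)-e^{A_v}\|_*\le m\|v\|^2/2$. All factors of $T_\gamma$ and $U_\gamma$ are contractions, so telescoping over the steps gives $\|T_\gamma-U_\gamma\|_*\le q_\gamma$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 A Criterion for Flatness

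A square route of side $t$ in the directions $e_a,e_b$ has $U_\gamma=I\pm t^2[A_a,A_b]+O(t^3)$. Conversely, if the $A_a$ commute, then $U_\gamma=e^{A_{z_n}}$. So $\mathcal S$ is flat if and only if $A_1,\dots,A_d$ commute. This property is unaffected by reordering $\mathcal S$ or by an orthogonal change of coordinates.

For a rectangular grid, $K$ is a Kronecker product and $A_a$ acts on its $a$-th factor only. This proves part (a).

For a general $\mathcal S$, write $P=P_{\mathcal S}$. Since $\partial_aW_{\mathcal S}=W_{\mathcal S}X_a$, the matrices $X_a$ and $X_a^\top$ represent the operators $\partial_a$ and $Px_a$ on $V_{\mathcal S}$. The $X_a$ commute, so
$$[A_a,A_b]=[X_b^\top,X_a]-[X_a^\top,X_b].$$
For $a\ne b$, the matrix $[X_a^\top,X_b]$ represents
$$u\mapsto Px_a\partial_bu-\partial_bPx_au=P\partial_b(I-P)x_au.$$
Flatness is therefore equivalent to each of the following two conditions, imposed for all $a,b$ and all $u,w\in V_{\mathcal S}$:
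$$\langle x_bw,(I-P)x_au\rangle=\langle x_aw,(I-P)x_bu\rangle,\tag{4}$$
$$\partial_b(I-P)x_au=\partial_a(I-P)x_bu\quad\text{at every location of }\mathcal S.\tag{5}$$
These equivalent conditions have different limits at large length-scales, and we will need both limits.

### B.2 Fully Symmetric Projections

The next lemma uses the inequality behind the reduction criterion of Horodecki and Horodecki (1999). Related decompositions of fully symmetric positive tensors are known under a low-rank assumption (Qian and Chu 2018). Here, low rank is part of the conclusion.

**Lemma 1.** *Let $Q$ be a real tensor of order $2n$ over $\mathbb R^d$ that is invariant under all permutations of its indices. Suppose that it is an orthogonal projection when viewed as a $d^n\times d^n$ matrix. Then its range is spanned by $v_1^{\otimes n},\dots,v_r^{\otimes n}$ for some orthonormal $v_1,\dots,v_r\in\mathbb R^d$.*

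*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $n\ge2$. Split off the first row index and the first column index to write $Q$ as a $d\times d$ block matrix $(M_{ab})$. Full symmetry gives $M_{ab}=M_{ba}$. The matrix $R\triangleq\sum_aM_{aa}$ is a fully symmetric tensor of order $2n-2$.

Every $d\times d$ matrix $Z$ satisfies $\sum_{a<b}J_{ab}ZJ_{ab}^\top=\operatorname{tr}(Z)I-Z^\top$. Applying this identity blockwise yields
$$I\otimes R-Q=\sum_{a<b}(J_{ab}\otimes I)\,Q\,(J_{ab}\otimes I)^\top\succeq0.$$
Let $\zeta$ and $\eta$ range over index tuples of lengths $n-2$ and $n$. Full symmetry and $Q^2=Q$ give
$$\operatorname{tr}R^2=\sum_{a,b,\zeta}\sum_\eta Q_{aa\zeta,\eta}\,Q_{bb\zeta,\eta}=\sum_{a,b,\zeta}Q_{aa\zeta,bb\zeta}=\sum_{a,b,\zeta}Q_{ab\zeta,ab\zeta}=\operatorname{tr}Q.$$
Hence $\operatorname{tr}((I\otimes R-Q)Q)=\operatorname{tr}R^2-\operatorname{tr}Q=0$. Both factors are positive semidefinite, so their product vanishes:
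$$(I\otimes R)Q=Q.\tag{6}$$
Summing the diagonal blocks of (6) gives $R^2=R$. Thus $R$ is an orthogonal projection with the same trace, and hence the same rank $r$, as $Q$.

Suppose that $n\ge3$. By induction, the range of $R$ is spanned by $v_k^{\otimes(n-1)}$ for orthonormal $v_1,\dots,v_r$. By (6), each element of the range of $Q$ is a symmetric tensor of the form $\sum_kw_k\otimes v_k^{\otimes(n-1)}$. Contracting its last $n-2$ indices with $v_k$ shows that $w_k\otimes v_k$ is symmetric, so $w_k$ is a multiple of $v_k$. The range of $Q$ thus lies in the span of the $v_k^{\otimes n}$, and both spaces have dimension $r$.

Suppose that $n=2$. Take an orthonormal basis $H_1,\dots,H_r$ of the range of $Q$, viewed as symmetric $d\times d$ matrices. Then $R=\sum_kH_k^2$. Full symmetry gives $\sum_kH_kH_lH_k=Q(H_l)=H_l$, and (6) gives $H_lR=H_l$. Consequently,
$$\sum_k\|[H_k,H_l]\|_F^2=2\operatorname{tr}(RH_l^2)-2\operatorname{tr}(H_l^2)=0.$$
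The $H_k$ therefore commute and vanish on the kernel of $R$. They are diagonal in a common orthonormal basis $v_1,\dots,v_r$ of the range of $R$. As there are $r$ of them, they span the same space as the $v_kv_k^\top$. $\square$

### B.3 The Limit of Large Length-Scales

Let $\Pi$ be the span of the lowest-degree homogeneous parts of the nonzero elements of $V_{\mathcal S}$. A subscript on a graded space denotes its homogeneous component of that degree. The following facts are due to de Boor and Ron (1990), and we include their short proof.

**Lemma 2.** *The space $\Pi$ has dimension $m$, contains $1$, and is closed under differentiation. Any values on $\mathcal S$ are interpolated by exactly one element of $\Pi$. Moreover, there are bases $(f_i^\varepsilon)$ of $V_{\varepsilon\mathcal S}$ and $(p_i)$ of $\Pi$ such that $f_i^\varepsilon\to p_i$ and $x_af_i^\varepsilon\to x_ap_i$ as $\varepsilon\to0$. The convergence holds in $\mathcal F$, and locally uniformly with all derivatives.*

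*Proof.* Let $V^{(j)}$ consist of the elements of $V_{\mathcal S}$ with no terms of degree below $j$. Taking the part of degree $j$ maps $V^{(j)}$ onto $\Pi_j$ with kernel $V^{(j+1)}$. So $V_{\mathcal S}$ has a basis $(f_i)$ whose lowest parts $(p_i)$ form a basis of $\Pi$. Put $f_i^\varepsilon(x)\triangleq\varepsilon^{-\deg p_i}f_i(\varepsilon x)$. This keeps $p_i$ and multiplies every other homogeneous part of $f_i$ by a positive power of $\varepsilon$, which proves the convergence.

The lowest part of $e^{s_1\cdot x}$ is $1$. If $p$ is the lowest part of $f\in V_{\mathcal S}$, then $\partial_ap$ is zero or the lowest part of $\partial_af\in V_{\mathcal S}$.

Finally, suppose that a nonzero $p\in\Pi$ vanishes on $\mathcal S$, so that $p\perp V_{\mathcal S}$. Its highest-degree part $\tilde p$ is the lowest part of some $f\in V_{\mathcal S}$. Then $0=\langle p,f\rangle=\|\tilde p\|^2$, a contradiction. $\square$

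**Lemma 3.** *Suppose that $\varepsilon\mathcal S$ is flat for all $\varepsilon>0$. Then, in suitable orthonormal coordinates, there are integers $n_1,\dots,n_d\ge1$ such that*
$$\Pi=\operatorname{span}\{x^\alpha:\alpha_a<n_a\text{ for all }a\}.$$

*Proof.* By Lemma 2, $P_{\varepsilon\mathcal S}$ converges in norm to the orthogonal projection $P_\Pi$ onto $\Pi$. Passing to the limit in (4) shows that
$$\langle x_bw,(I-P_\Pi)x_au\rangle\text{ is symmetric in }(a,b)\text{ for all }u,w\in\Pi.\tag{7}$$
Let $\mathcal I$ be the orthogonal complement of $\Pi$ among polynomials. It is a homogeneous ideal, because $\Pi$ is graded and closed under differentiation.

We prove the following claim by induction on $n\ge1$. In suitable orthonormal coordinates, $\mathcal I$ agrees in all degrees below $n$ with an ideal
$$\mathcal J=(x_1^{n_1},\dots,x_r^{n_r})\subset\mathcal I,\qquad1\le n_i<n.$$
For $n=1$, take $r=0$. Assume the claim for $n$. On forms of degree $n$, write $I-P_\Pi=Q'+Q$, where $Q'$ projects onto $\mathcal J_n$ and $Q$ projects onto its orthogonal complement in $\mathcal I_n$.

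The space $\Pi_{n-1}$ is spanned by the monomials of degree $n-1$ outside $\mathcal J$. For two such monomials $u,w$ and $a\ne b$, we have $\langle x_bw,Q'x_au\rangle=0$. Otherwise $x_bw=x_au\in\mathcal J$. Since $u\notin\mathcal J$, this monomial would be divisible by the generator $x_a^{n_a}$, and so would $w$, a contradiction.

By (7), $\langle x_bw,Qx_au\rangle$ is therefore symmetric in $(a,b)$ for $u,w\in\Pi_{n-1}$. It vanishes if $u$ or $w$ lies in $\mathcal J_{n-1}$. So it is symmetric for all forms $u,w$ of degree $n-1$.

Define a map $\iota$ from tensors of order $n$ to forms of degree $n$ by
$$\iota(e_{a_1}\otimes\cdots\otimes e_{a_n})\triangleq x_{a_1}\cdots x_{a_n}/\sqrt{n!}.$$
Euler's identity gives $\iota\iota^*=I$, so $\iota^*Q\iota$ is an orthogonal projection. It is symmetric in its row indices and in its column indices. By the preceding paragraph, it is also invariant under exchanging a row index with a column index. Lemma 1 now shows that the range of $Q$ is spanned by powers $(v_k\cdot x)^n$ with orthonormal $v_k$.

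For $i\le r$, the polynomial $x_i^{n_i}(v_k\cdot x)^{n-n_i}$ lies in $\mathcal J_n$. Hence
$$0=\big\langle x_i^{n_i}(v_k\cdot x)^{n-n_i},(v_k\cdot x)^n\big\rangle=n!\,(v_k\cdot e_i)^{n_i}.$$
So every $v_k$ is orthogonal to $e_1,\dots,e_r$. Change the remaining coordinates orthogonally so that the $v_k\cdot x$ become $x_{r+1},x_{r+2},\dots$, and adjoin their $n$-th powers to $\mathcal J$. This proves the claim for $n+1$.

At most $d$ generators are ever adjoined, so eventually $\mathcal J=\mathcal I$. Since $\Pi$ is finite-dimensional, there are exactly $d$ of them. $\square$

**Lemma 4.** *If $\varepsilon\mathcal S$ is flat for all $\varepsilon>0$, then $\mathcal S$ is a rectangular grid.*

*Proof.* Use the coordinates of Lemma 3. The substitution $f(x)\mapsto f(\varepsilon x)$ maps $V_{\varepsilon\mathcal S}$ onto $V_{\varepsilon^2\mathcal S}$. It turns $P_{\varepsilon\mathcal S}$ into the operator $\pi_\varepsilon$ of interpolation on $\mathcal S$ from $V_{\varepsilon^2\mathcal S}$. It also scales $x_a$ and $\partial_b$ by reciprocal factors. So (5) for $\varepsilon\mathcal S$ becomes
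$$\partial_b(I-\pi_\varepsilon)x_au=\partial_a(I-\pi_\varepsilon)x_bu\quad\text{on }\mathcal S,\qquad u\in V_{\varepsilon^2\mathcal S}.$$
By Lemma 2, the interpolation matrices $(f_i^{\varepsilon^2}(s_j))$ converge to the invertible matrix $(p_i(s_j))$. Writing $\pi_0$ for interpolation on $\mathcal S$ from $\Pi$, we obtain
$$\partial_b(I-\pi_0)x_au=\partial_a(I-\pi_0)x_bu\quad\text{on }\mathcal S,\qquad u\in\Pi.\tag{8}$$

Let $F_a\triangleq x_a^{n_a}-\pi_0x_a^{n_a}$, which vanishes on $\mathcal S$. For $b\ne a$, the derivative $\partial_bF_a=-\partial_b\pi_0x_a^{n_a}$ lies in $\Pi$. We claim that it is zero.

- If $n_b=1$, then no element of $\Pi$ involves $x_b$, and the claim is immediate.
- If $n_b\ge2$, take $u=x_a^{n_a-1}$ in (8). Then $x_bu\in\Pi$, so the right side is zero. Hence $\partial_bF_a$ vanishes on $\mathcal S$, and it is zero by Lemma 2.

Thus $F_a$ is a monic polynomial of degree $n_a$ in $x_a$ alone. The set $\mathcal S$ lies in the product of the real root sets of $F_1,\dots,F_d$. This product has at most $\prod_an_a=\dim\Pi=m$ points, so it equals $\mathcal S$. $\square$

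### B.4 Individual Length-Scales

By (2), flatness means that all the matrices $B_a\operatorname{adj}(K)B_b-B_b\operatorname{adj}(K)B_a$ vanish. For the support set $\varepsilon\mathcal S$, each of their entries is a finite sum
$$\varepsilon^2\sum_jc_je^{-\lambda_j\varepsilon^2}$$
with distinct real $\lambda_j$. The numbers $c_j$ and $\lambda_j$ lie in the field generated over $\mathbb Q$ by the coordinates of $\mathcal S$.

Suppose that $\mathcal S$ is not a rectangular grid. By Lemma 4, some entry has a nonzero coefficient $c_j$. A nonzero real exponential sum has finitely many real zeros, by Rolle's theorem and induction on the number of terms. This proves part (b).

The Lindemann–Weierstrass theorem states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker 1975). If the coordinates of $\mathcal S$ are algebraic, then the same entry is therefore nonzero at $\varepsilon=1$. This proves part (c). $\square$

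## Appendix C. Proof of Theorem 3

We use the Chow–Rashevskii theorem (Agrachev and Sachkov 2004): *if a family of smooth vector fields on a connected manifold, together with their iterated brackets, spans every tangent space, then any two points are joined by finitely many arcs of integral curves of these fields, each run forward or backward.*

Suppose first that $A_1$ and $A_2$ generate the Lie algebra $\mathfrak{so}(m)$. On $\{\|z\|<\delta\}\times SO(m)$, consider the vector fields $(z,U)\mapsto(e_a,A_aU)$ for $a=1,\dots,d$. A bracket of two or more of them equals $(0,\pm CU)$, where $C$ is the corresponding commutator of the $A_a$. These commutators span $[\mathfrak{so}(m),\mathfrak{so}(m)]$, which is $\mathfrak{so}(m)$ since $m\ge3$. So $(0,I)$ can be joined to any $(0,U)$. The $z$-component of the joining path is a closed polygon, and its vertices form a rigid route with $U_\gamma=U$.

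It remains to show that $A_1$ and $A_2$ generically generate $\mathfrak{so}(m)$. Consider the L-shaped support set with $s_1=te_2$ and $s_k=(k-2)te_1$ for $k=2,\dots,m$. Consecutive locations are at distance $t$, and all other pairs are at distance at least $\sqrt2\,t$. As $t\to\infty$, we have $K\to I$, and (2) gives
$$\frac{A_1}{te^{-t^2/2}}\to N\triangleq\sum_{k=2}^{m-1}J_{k,k+1},\qquad\frac{A_2}{te^{-t^2/2}}\to-J_{12}.$$
Direct computation gives $[J_{12},N]=J_{13}$ and $[J_{13},J_{12}]=J_{23}$. The pair $(J_{23},N-J_{23})$ has the same form as $(J_{12},N)$, with one index fewer. Repeating the computation produces every $J_{k,k+1}$, and these generate $\mathfrak{so}(m)$.

Choose $m(m-1)/2$ Lie monomials that form a basis of $\mathfrak{so}(m)$ when evaluated at $(N,-J_{12})$. Let $\Delta(\mathcal S)$ be the determinant of their coordinates when they are evaluated at $(A_1,A_2)$. By homogeneity and continuity, $\Delta$ is nonzero at the L-shaped set for large $t$. It is real-analytic on the space of support sets, which is connected for $d\ge2$. So $\{\Delta\ne0\}$ is open and has full measure. $\square$

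## Appendix D. Proof of Theorem 4

Take $\mathcal B$ small enough that all its points are support sets and $\det T_{\mathcal S''\mathcal S'}>0$ for all $\mathcal S',\mathcal S''\in\mathcal B$. All routes below are closed, start at $\mathcal S$, and lie in $\mathcal B$. Let $G$ be the set of matrices of the proper ones, and let $\mathcal O\triangleq\{T:\|T\|<1,\det T>0\}$. By Appendix A, $G\subset\mathcal O$. Both $G$ and its closure $\overline G$ are closed under multiplication.

Routes with $n\ge2$ transfers are parametrized by their intermediate support sets in $\mathcal B^{n-1}$. The map $\gamma\mapsto T_\gamma$ is real-analytic there, and the proper routes form an open dense subset. Hence $\overline G$ also contains the matrices of the routes that are not proper.

Steps 1 and 2 show that $\mathcal O\subset\overline G$. Steps 3 and 4 remove the closure by a maximal-rank argument in the style of Krener's theorem (Agrachev and Sachkov 2004).

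**Step 1: $SO(m)\subset\overline G$.** Along a smooth path $\mathcal S(t)$ with $W_t\triangleq W_{\mathcal S(t)}$,
$$T_{\mathcal S(t+h)\mathcal S(t)}=I+h\dot W_t^*W_t+O(h^2).$$
By the convergence of Euler's method, the products of transfers along finer and finer samples tend to the solution of
$$\dot U=\dot W_t^*W_t\,U,\qquad U(0)=I.\tag{9}$$
This solution is a rotation because $\dot W_t^*W_t$ is skew-symmetric, and reversing the path inverts it. It suffices to obtain every rotation from (9) along a piecewise smooth loop.

For each coordinate $\xi$ of $\mathbb R^{dm}$, put $\Gamma_\xi\triangleq(\partial_\xi W)^*W=-W^*\partial_\xi W$. Consider the vector fields $(e_\xi,\Gamma_\xi U)$ on $\mathcal B\times SO(m)$. The bracket of two of them is $(0,\Omega_{\xi\eta}U)$, where, with $P=WW^*$,
$$\Omega_{\xi\eta}=\partial_\xi\Gamma_\eta-\partial_\eta\Gamma_\xi+[\Gamma_\eta,\Gamma_\xi]=(\partial_\eta W)^*(I-P)\partial_\xi W-(\partial_\xi W)^*(I-P)\partial_\eta W.$$
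Let $\xi$ and $\eta$ be the first coordinates of $s_i$ and $s_j$, with $i\ne j$. Then $(I-P)\partial_\xi W=r_iu_i^\top$, where $r_i\triangleq(I-P)(x_1\kappa_{s_i})$ and $u_i\triangleq K^{-1/2}e_i$. Hence
$$\Omega_{\xi\eta}=\langle r_i,r_j\rangle\,(u_ju_i^\top-u_iu_j^\top).$$
The $u_i$ form a basis of $\mathbb R^m$. So these matrices span $\mathfrak{so}(m)$ wherever all the $\langle r_i,r_j\rangle$ are nonzero.

The function $\det(K)\langle r_i,r_j\rangle$ extends analytically to all of $\mathbb R^{dm}$. To see that it is not identically zero, put $s_i=0$ and $s_j=e_1$, and send the other locations far from these two and from each other. With $\rho=e^{-1/2}$,
$$\langle r_i,r_j\rangle\to\rho-\frac{\rho}{1-\rho^2}\ne0.$$
Consequently, all these inner products are nonzero on some ball $\mathcal B'\subset\mathcal B$. By the Chow–Rashevskii theorem on $\mathcal B'\times SO(m)$, loops based at the center of $\mathcal B'$ yield every rotation. Traveling there from $\mathcal S$ and back along the same segment conjugates them all by one fixed rotation. So loops based at $\mathcal S$ also yield every rotation.

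**Step 2: $\mathcal O\subset\overline G$.** Let $\mathcal S^h$ be $\mathcal S$ with $s_1$ replaced by $s_1+he_1$. The route $(\mathcal S,\mathcal S^h,\mathcal S)$ has the symmetric matrix $W_{\mathcal S}^*P_{\mathcal S^h}W_{\mathcal S}$. This matrix fixes every vector of the hyperplane $W_{\mathcal S}^*\operatorname{span}\{\kappa_{s_2},\dots,\kappa_{s_m}\}$. If $w$ is a unit normal to the hyperplane, then the matrix equals
$$I-c(h)ww^\top.\tag{10}$$
Here $c$ is analytic and $c(0)=0$. For small $h\ne0$, we have $0<c(h)<1$, since $V_{\mathcal S^h}\ne V_{\mathcal S}$.

Taking powers of (10) and letting $h\to0$ shows that $I-tww^\top\in\overline G$ for every $t\in[0,1]$. By Step 1, the same holds with any unit vector in place of $w$. So $\overline G$ contains every diagonal matrix with entries in $[0,1]$. Each $T\in\mathcal O$ has a singular value decomposition with both orthogonal factors in $SO(m)$, and hence lies in $\overline G$.

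**Step 3: $G$ has interior points arbitrarily close to $I$.** For a route $\gamma$, let $\mathcal L_\gamma$ be the linear space of matrices $\dot T\,T_\gamma^{-1}$, where $\dot T$ ranges over the directional derivatives of $T_\gamma$ with respect to the intermediate support sets. If $\gamma''$ is $\gamma'$ followed by $\gamma$, then the product rule gives
$$\mathcal L_{\gamma''}\supset\mathcal L_\gamma+T_\gamma\mathcal L_{\gamma'}T_\gamma^{-1}.\tag{11}$$
Choose $\gamma$ to maximize $\dim\mathcal L_\gamma$. By (11), the space $\mathcal L\triangleq T_\gamma^{-1}\mathcal L_\gamma T_\gamma$ contains $\mathcal L_{\gamma'}$ for every $\gamma'$.

Let $\gamma'$ be the route of (10) with $c'(h)\ne0$, followed by any route with matrix $g$. By (11) again, $gww^\top g^{-1}\in\mathcal L$. By Step 2 and continuity, this holds for all $g\in\mathcal O$. By scaling, it holds whenever $\det g>0$. Since $m\ge2$, these conjugates are all the matrices $yz^\top$ with $y\cdot z=1$, and they span $\mathbb R^{m\times m}$.

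So the map from $\mathcal B^{n-1}$ to route matrices has a surjective differential at $\gamma$, where $n$ is its number of transfers. By analyticity, the differential is surjective on an open dense subset of $\mathcal B^{n-1}$. This subset contains proper routes arbitrarily close to the constant route. Their matrices are arbitrarily close to $I$ and, by the submersion theorem, are interior points of $G$.

**Step 4: $\mathcal O\subset G$.** Let $T\in\mathcal O$. Since $\mathcal O$ is open, Step 3 provides an interior point $g$ of $G$ with $Tg^{-1}\in\mathcal O$. By Step 2, there are $g_k\in G$ with $g_k\to Tg^{-1}$. Then $g_k^{-1}T\to g$, so $g_k^{-1}T\in G$ for large $k$. Therefore $T=g_k(g_k^{-1}T)\in G$. $\square$
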